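# On the limits of adaptive denoiser driven iterative regularization with nonexpansive denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoiser driven iterative regularization (DDIR) adds a denoising step of vanishing strength $h_k$ to the Landweber step. Its weight is, up to a cap, proportional to the squared residual divided by the $s$-th power of the denoising correction. Bajpai, Giri, Jahn and Jha introduced the method with $s=2$ and analyzed it for strict contractions that fix the solution. We ask how far their result extends to nonexpansive denoisers that fix the solution.

Let the forward operator be linear, compact and injective on an infinite-dimensional Hilbert space, and let $h_k=(k+1)^{-\theta}$ and $0<s\le2$. Under standard parameter restrictions, DDIR is a convergent regularization for all such denoisers if and only if $s\le1$ or $\theta>1$. In every other case there are a *linear* firmly nonexpansive denoiser and an initial guess for which all exact-data iterates retain 99% of the initial error. For $\theta<1/2$ and a small constant step size, freezing the weight restores convergence for all linear nonexpansive denoisers. For self-adjoint linear denoisers, $h_k=O(1/k)$ is sufficient. An oscillating schedule shows that no weaker nonincreasing bound is, provided that $s>1$ and the ratios of consecutive singular values stay away from zero.

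## 1. Introduction

Many imaging tasks require the recovery of an element $u^\dagger\in U$ from data $v^\delta\in V$ with

$$\|v^\delta-v\|\le\delta,\qquad v=\mathcal G(u^\dagger),$$

where $U,V$ are real Hilbert spaces. We write $G$ for $\mathcal G$ when it is linear. If $G$ is compact with infinite-dimensional range, its inversion is unstable and has to be regularized [12].

Denoisers are a popular source of prior information for this purpose. They enter through regularization by denoising [10, 21] and through plug-and-play methods, whose regularizing properties were studied in [11]. Bajpai, Giri, Jahn and Jha [4] proposed the iteration

$$u_{k+1}^\delta=u_k^\delta-\mu_k\,\mathcal G'(u_k^\delta)^*(\mathcal G(u_k^\delta)-v^\delta)-\lambda_k\,(u_k^\delta-D_{h_k}(u_k^\delta)),\tag{1.1}$$

stopped by the discrepancy principle, and called it DDIR. Here $D$ is a denoiser, $D_h=hD+(1-h)I$, $h_k\to0$, and

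$$\lambda_k=\min\left\{\frac{\nu_0\|\mathcal G(u_k^\delta)-v^\delta\|^2}{\|u_k^\delta-D_{h_k}(u_k^\delta)\|^s},\ \nu_1\right\}.\tag{1.2}$$

We keep the exponent $s$ free because two values occur in [4]. The method is defined with $s=2$ in [4, (3.2)], whereas its exact-data version [4, Algorithm 4.1] has $s=1$. The deblurring experiments use $h_k=1/(k+1)$.

The convergence theorem of [4] assumes that $D$ has Lipschitz constant $q<1$ and that $D(u^\dagger)=u^\dagger$. These hypotheses give $u^\dagger=\lim_nD^n(0)$, so the denoiser determines the solution without any data. The data can first matter at $q=1$, and we study that case. Under the standing assumptions of Section 2 we prove the following.

1. **Failure for every compact injective $G$ in infinite dimensions.** If $1<s\le2$ and $\liminf kh_k>0$, then DDIR fails for a linear firmly nonexpansive denoiser arbitrarily close to the identity (Theorem 5.1). For $h_k=(k+1)^{-\theta}$, the exact range of convergence is therefore "$s\le1$ or $\theta>1$" (Corollary 5.2). The two algorithms of [4] lie on opposite sides of this boundary when $\theta=1$.
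2. **The adaptive weight can be the sole cause.** For $\theta<1/2$, injective $G$ and a small constant step size, the choice $\lambda_k\equiv\nu_1$ converges for every linear nonexpansive denoiser (Theorems 4.2 and 4.4).
3. **A sharp decay condition under symmetry.** For self-adjoint linear $D$, the condition $h_k=O(1/k)$ ensures convergence (Theorems 4.1 and 4.4). If $s>1$ and $G$ is compact and injective with singular value ratios bounded away from zero, no weaker nonincreasing bound on $h_k$ does (Theorem 5.4).

Norm divergence of *nonlinear* nonexpansive iterations is well known from Genel and Lindenstrauss [13] and Hundal [15]; see also [7, 9]. By contrast, averaged iterations of one *linear* nonexpansive map converge in norm [3], even with variable relaxation parameters satisfying the usual divergent-series condition [6].

The closest linear counterexamples that we know are the divergent products of projections of Paszkiewicz [19] and Kopecká and Müller [17], simplified in [18]. They use at least three specially built projections in a specially built order. Theorem 5.1 involves two operators, one of which is prescribed. The schedule is also prescribed, and the switching is produced by the algorithm itself. From [15, 19] we borrow the idea of moving along quarter circles through an orthonormal sequence. Theorem 5.4 also adapts the separation of scales and the even–odd gluing of [17, 18, 19].

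On the positive side, convergence with a perturbation bounded by the squared residual is established in [1, 4, 5], and our case $s\le1$ is essentially that argument. Flows with a slowly vanishing monotone term are treated in [2], where the general conclusion is weak ergodic convergence. The recent results on annealed and pseudocontractive denoisers in [16, 22] are finite-dimensional and do not concern the limit $\delta\to0$.

Section 2 states the assumptions, and Section 3 describes the method and its monotonicity. Section 4 proves the convergence results, Section 5 constructs the counterexamples, and Section 6 lists the cases left open.

## 2. Preliminaries and assumptions

Let $u_0$ be the initial guess, and let $\mathcal B$ be the closed ball of radius $2\wp$ about $u_0$.

**Assumption 2.1.**

- **(A1)** The equation $\mathcal G(u)=v$ has a solution $u^\dagger$ with $\|u^\dagger-u_0\|\le\wp$. On $\mathcal B$, the operator $\mathcal G$ is continuously Fréchet differentiable, $\|\mathcal G'\|\le B_{\mathcal G}$, and for some $0\le\zeta<1$,
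$$\|\mathcal G(u)-\mathcal G(\bar u)-\mathcal G'(\bar u)(u-\bar u)\|\le\zeta\|\mathcal G(u)-\mathcal G(\bar u)\|.\tag{2.1}$$
- **(A2)** The denoiser $D:U\to U$ is nonexpansive and fixes every solution in $\mathcal B$.
- **(A3)** The parameters satisfy $\gamma_0,\gamma_1,\nu_0>0$, $\ 0<\nu_1<\frac12$, $\ \tau>1$, $\ 0<s\le2$, $\ h_k\in(0,1]$, $\ h_k\to0$, and
$$\mathcal H:=\gamma_0+\zeta+\frac{1+\zeta}{\tau}<1.$$

A bounded linear $G$ satisfies (A1) with $\zeta=0$ and any large $\wp$. The deblurring parameters of [4] satisfy (A3). A linear map $D=I-L$ is firmly nonexpansive exactly when $\|Lx\|^2\le\langle Lx,x\rangle$ for all $x$.

**Remark 2.2.** Following [20, 21], Assumptions 2.3 and 2.5 of [4] ask that $D$ be differentiable, have a symmetric Jacobian, and satisfy $D((1+\varepsilon)u)=(1+\varepsilon)D(u)$ for small $\varepsilon>0$ and all $u$. Then $D(0)=0$ and

$$D(u)=(1+\varepsilon)^nD((1+\varepsilon)^{-n}u)\to D'(0)u.$$

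Read literally, these assumptions describe exactly the self-adjoint linear denoisers.

## 3. Denoiser driven iterative regularization

### 3.1. The method

We omit the superscript $\delta$ when no confusion can arise. With $r_k=\mathcal G(u_k)-v^\delta$ and $w_k=u_k-D(u_k)$, the iteration (1.1) reads

$$u_{k+1}=u_k-\mu_k\mathcal G'(u_k)^*r_k-\alpha_kw_k,\qquad \alpha_k=\lambda_kh_k,\tag{3.1}$$

where

$$\mu_k=\min\left\{\frac{\gamma_0\|r_k\|^2}{\|\mathcal G'(u_k)^*r_k\|^2},\gamma_1\right\},\qquad \lambda_k=\min\left\{\frac{\nu_0\|r_k\|^2}{(h_k\|w_k\|)^s},\nu_1\right\}.$$

A quotient with zero denominator is read as $+\infty$, which has no effect on the iterates. Note that $\mu_k\ge\gamma:=\min\{\gamma_0/B_{\mathcal G}^2,\gamma_1\}$.

For $\delta>0$ we stop at $k_{\rm dp}=\min\{k:\|r_k\|\le\tau\delta\}$. For exact data we run the same recursion indefinitely. We call the method a *convergent regularization* if $k_{\rm dp}$ is always finite and, for some solution $\hat u$,

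$$\lim_{\delta\to0}\ \sup_{\|v^\delta-v\|\le\delta}\|u^\delta_{k_{\rm dp}}-\hat u\|=0.$$

### 3.2. Monotonicity and finite termination

The monotonicity argument of [4, Lemma 3.4] survives at $q=1$.

**Lemma 3.1.** *Let Assumption 2.1 hold and let $\hat u\in\mathcal B$ be a solution. Suppose that $u_k\in\mathcal B$ and $\|r_k\|\ge\tau\delta$. Put $z_k=u_k-\hat u$ and $b_k=\langle w_k,z_k\rangle$. Then $\|w_k\|^2\le2b_k$ and*

$$\|z_{k+1}\|^2\le\|z_k\|^2-\mathcal C\,(\|r_k\|^2+\alpha_kb_k),\qquad \mathcal C=2\min\{\gamma(1-\mathcal H),1-2\nu_1\}.\tag{3.2}$$

*This holds for any weight $\lambda_k\in[0,\nu_1]$.*

*Proof.* The first claim follows by squaring $\|z_k-w_k\|=\|D(u_k)-D(\hat u)\|\le\|z_k\|$. By (2.1),

$$\langle r_k,\mathcal G'(u_k)z_k\rangle\ge\Big(1-\zeta-\frac{1+\zeta}\tau\Big)\|r_k\|^2.$$

Moreover, $\|u_{k+1}-u_k\|^2\le2\mu_k\gamma_0\|r_k\|^2+4\alpha_k^2b_k$. Expanding $\|z_{k+1}\|^2$ gives (3.2). ∎

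Taking $\hat u=u^\dagger$ shows that the iterates stay in $\mathcal B$ and that $k_{\rm dp}\le\wp^2/(\mathcal C\tau^2\delta^2)$.

## 4. Convergence analysis

### 4.1. Convergence for exact data

The first proof builds on the Cauchy sequence arguments of Bruck [8] and of Hanke, Neubauer and Scherzer [14]. The additional step in (c) and (d) is to find indices at which the data term and the denoiser term are small simultaneously.

**Theorem 4.1.** *Let Assumption 2.1 hold. The exact-data iterates converge in norm to a solution in each of the following cases:*

- *(a) $s\le1$;*
- *(b) $\sum_kh_k<\infty$;*
- *(c) $D$ is linear and self-adjoint, and $h_k=O(1/k)$;*
- *(d) $D$ is linear and self-adjoint, $s=2$, and $h_k$ is nonincreasing with $h_k=O(k^{-1/2})$.*

*Proof.* Let $z_k=u_k-u^\dagger$. By (3.2), $\|z_k\|$ converges and

$$R_m:=\sum_{j\ge m}(\|r_j\|^2+\alpha_jb_j)\to0.$$

We have $\|z_m-z_l\|^2=\|z_m\|^2-\|z_l\|^2-2\langle z_m-z_l,z_l\rangle$. It therefore suffices to find an infinite set $\mathcal N\subset\mathbb N$ with

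$$\sup_{l\in\mathcal N,\ l>m}|\langle z_m-z_l,z_l\rangle|\to0\qquad(m\to\infty).\tag{4.1}$$

Indeed, comparing $z_m$ and $z_{m'}$ with a common later $z_l$ then shows that $(z_k)$ is Cauchy. The limit of $u_k$ is a solution because $r_k\to0$.

By (2.1), $\|\mathcal G'(u_j)z_l\|\le(1+\zeta)(2\|r_j\|+\|r_l\|)$. Hence

$$|\langle z_m-z_l,z_l\rangle|\le\gamma_1(1+\zeta)(2R_m+X)+Y,$$

where

$$X=\|r_l\|\sum_{j=m}^{l-1}\|r_j\|\le\sqrt{R_m\,l\|r_l\|^2},\qquad Y=\sum_{j=m}^{l-1}\alpha_j|\langle w_j,z_l\rangle|.$$

Suppose first that $\sum\alpha_j\|w_j\|<\infty$. Then (4.1) holds for the infinite set $\mathcal N=\{l:l\|r_l\|^2\le1\}$. Since $\|w_j\|\le2\wp$, this covers every case with $\sum\alpha_j<\infty$, including (b). It also covers (a), where $\alpha_j\|w_j\|\le\nu_0(2\wp)^{1-s}\|r_j\|^2$.

In (c) and (d) we may thus assume that $S_l:=\sum_{j\le l}\alpha_j\to\infty$. Then $\sum\alpha_l/S_l=\infty$ by the Abel–Dini theorem. Consequently there are infinitely many $l$ with $S_l\ge1$, $\alpha_l>0$ and

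$$\|r_l\|^2+\alpha_lb_l\le\alpha_l/S_l.$$

Let $\mathcal N$ be the set of these indices. For $l\in\mathcal N$ we have $S_lb_l\le1$ and $\|r_l\|^2\le\nu_1h_l/S_l$.

The operator $I-D$ is positive semidefinite, so $|\langle w_j,z_l\rangle|\le\sqrt{b_jb_l}$. This gives $Y\le\sqrt{R_mS_lb_l}\le\sqrt{R_m}$. In case (c), $l\|r_l\|^2$ is bounded on $\mathcal N$, and (4.1) follows.

In case (d) we split the sum in $X$. At most $S_l/(\nu_1h_l)$ indices $j<l$ have $\lambda_j=\nu_1$, so these contribute at most $\sqrt{R_m}$. Every other index satisfies

$$\nu_0\|r_j\|^2=h_j\alpha_j\|w_j\|^2\le2h_j\alpha_jb_j.$$

Those indices contribute at most $\big(2\nu_1\nu_0^{-1}R_m\,h_l\sum_{j<l}h_j\big)^{1/2}=O(\sqrt{R_m})$. ∎

With a frozen weight and a slowly decaying schedule, symmetry is not needed.

**Theorem 4.2.** *Let Assumption 2.1 hold with $G$ linear and injective and $D$ linear. Let $\gamma_1\|G\|^2\le\min\{\gamma_0,\frac12\}$ and $h_k=(k+1)^{-\theta}$ with $0<\theta<\frac12$. If (1.2) is replaced by $\lambda_k\equiv\nu_1$, then the exact-data iterates converge in norm to $u^\dagger$.*

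*Proof.* Here $\mu_k\equiv\mu:=\gamma_1$. Put $A=G^*G$, $L=I-D$ and $T_k=I-\mu A-\alpha_kL$, so that $z_{k+1}=T_kz_k$. Lemma 3.1, applied to the denoiser $D^*$ and zero data, gives

$$\|T_k^*y\|^2\le\|y\|^2-\mathcal C(\|Gy\|^2+\alpha_k\langle Ly,y\rangle)\qquad(y\in U).\tag{4.2}$$

Along a diagonal subsequence $N\to\infty$, the vectors $T_{k+1}^*\cdots T_{N-1}^*z_N$ converge weakly to some $y_k$ for every $k\ge-1$. Then

$$y_{k-1}=T_k^*y_k,\qquad \|y_{k-1}\|\le\|y_k\|\le\|z_0\|,\qquad\langle y_{-1},z_0\rangle=\lim_N\|z_N\|^2.$$

In this proof write $a_k=\|Gy_k\|^2$, $b_k=\langle Ly_k,y_k\rangle$ and $R_m=\sum_{j\ge m}(a_j+\alpha_jb_j)$. By (4.2), $R_m\to0$. It suffices to show that $(y_k)$ is Cauchy. Its limit then lies in $\ker G=\{0\}$, which forces $y_{-1}=0$.

Set $\beta_k=\mu/\alpha_k$ and $p_k=(\beta_kA+L^*)y_k$. Since $\beta_kA+L^*$ commutes with $T_k^*$,

$$p_{k-1}=T_k^*p_k-(\beta_k-\beta_{k-1})Ay_{k-1}=\tfrac12(I-2\alpha_kL^*)p_k+\tfrac12\big(p_k-2\mu G^*(Gp_k+g_k)\big),$$

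where $g_k=\mu^{-1}(\beta_k-\beta_{k-1})Gy_{k-1}$. The operator $I-2\alpha_kL^*$ is a contraction. Since $2\mu\|G\|^2\le1$, we also have

$$\|p-2\mu G^*(Gp+g)\|^2\le\|p\|^2+2\mu\|g\|^2.$$

With $C$ denoting constants independent of the indices, it follows that

$$\|p_{k-1}\|^2\le\|p_k\|^2+Ck^{2\theta-2}a_{k-1}.$$

Now $\sum\alpha_k^2\|p_k\|^2\le CR_0$ while $\sum\alpha_k^2=\infty$, so $\liminf\|p_k\|=0$. Summing the last inequality gives $\|p_l\|\le Cl^{\theta-1}\sqrt{R_l}$.

Next use $y_j-y_{j-1}=(\mu A+\alpha_jL^*)y_j$, the positivity of $L+L^*$, and the identity

$$\langle L^*y_j,y_l\rangle=\langle(L+L^*)y_j,y_l\rangle-\langle y_j,p_l\rangle+\beta_l\langle Gy_j,Gy_l\rangle.$$

For $l>m\ge0$ these give

$$\langle y_l-y_m,y_l\rangle\le\sum_{j=m+1}^l\Big[\mu\Big(1+\frac{\alpha_j}{\alpha_l}\Big)\sqrt{a_ja_l}+2\alpha_j\sqrt{b_jb_l}+\alpha_j\|z_0\|\|p_l\|\Big].$$

Because $\theta<\frac12$, we have $\sum_{j\le l}\alpha_j\le Cl\alpha_l$ and $\sum_{j\le l}\alpha_j^2\le Cl\alpha_l^2$. The right-hand side is therefore at most

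$$C\sqrt{R_m}\,\big(\sqrt{la_l}+\sqrt{l\alpha_lb_l}+1\big).$$

Infinitely many $l$ satisfy $l(a_l+\alpha_lb_l)\le1$. For these, $\|y_l-y_m\|^2\le2\langle y_l-y_m,y_l\rangle\le C\sqrt{R_m}$. Thus $(y_k)$ is Cauchy. ∎

### 4.2. Stability

**Lemma 4.3.** *For fixed $k$, the right-hand side of (3.1) is continuous in $(u_k,v^\delta)\in\mathcal B\times V$. The same holds when $\lambda_k\equiv\nu_1$.*

*Proof.* For $c,p>0$, the map $(t,g)\mapsto\min\{t/\|g\|^p,c\}\,g$ on $[0,\infty)\times U$ is continuous where $g\ne0$. Its norm is at most $c\|g\|$, so it is continuous everywhere. Both adaptive terms in (3.1) have this form. ∎

### 4.3. Convergence for noisy data

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1 or Theorem 4.2, the corresponding method is a convergent regularization.*

*Proof.* We use the standard argument of [14]. Let $\hat u$ be the exact-data limit, and take data with $\delta_l\to0$ and stopping indices $k_l$. By passing to subsequences, it suffices to treat two cases.

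If $k_l\equiv k$, then $u_k^{\delta_l}\to u_k$ by Lemma 4.3, and $\mathcal G(u_k)=v$. The exact iteration is stationary from that index on, so $u_k=\hat u$.

If $k_l\to\infty$, then Lemmas 3.1 and 4.3 give $\limsup_l\|u_{k_l}^{\delta_l}-\hat u\|\le\|u_k-\hat u\|$ for every $k$. Now let $k\to\infty$. ∎

## 5. Counterexamples and discussion

Throughout this section $G$ is linear, compact and injective, $\dim U=\infty$, $\zeta=0$ and $\mu:=\gamma_1$.

The data $v^\delta=v$ are admissible for every $\delta>0$. Hence, if the exact-data iterates stay away from $u^\dagger$, no stopping rule can make the method a convergent regularization.

### 5.1. Linear firmly nonexpansive denoisers

**Theorem 5.1.** *Let (A3) hold with $1<s\le2$ and $\liminf_kkh_k>0$, and let $0<\varepsilon\le\frac14$. There are a linear firmly nonexpansive $D$ with $\|I-D\|\le\varepsilon$ and a unit singular vector $e_1$ of $G$ with the following property. For every $u^\dagger\in\operatorname{Fix}(D)$, the exact-data iterates started at $u_0=u^\dagger+e_1$ satisfy*

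$$\|u_k-u^\dagger\|\ge1-\varepsilon\qquad\text{for all }k\ge0.$$

The denoiser slowly rotates the error from a singular vector $e_n$ to a vector $e_{n+1}$ with a much smaller singular value. When the quarter turn is complete, the residual nearly vanishes. The rule (1.2) then stops the rotation before it can carry the error back, and the process repeats one level further down.

*Proof.* **Step 1: the denoiser.** Put

$$\omega_m=2^{-(m+m_0)^2}\ \ (m\ge0),\qquad d_m=9\omega_{m-1}^2,\quad\vartheta_m=\frac{d_m+\omega_{m+1}}{\omega_m}\ \ (m\ge1).$$

Choose $m_0$ so large that $9\omega_0\le\varepsilon$ and $11\sum_m\vartheta_m<\varepsilon$. On $\ell^2$ define the tridiagonal operator

$$(Lx)_m=\omega_mx_{m+1}-\omega_{m-1}x_{m-1}+d_mx_m\qquad(m\ge1,\ x_0:=0).$$

Since $d_m\le\omega_{m-1}$,

$$\|Lx\|^2\le3\sum_m(\omega_{m-1}^2+\omega_m^2+d_m^2)x_m^2\le\sum_md_mx_m^2=\langle Lx,x\rangle.$$

Thus $I-L$ is firmly nonexpansive and $\|L\|\le3\omega_0\le\varepsilon$.

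Fix $\sigma_0\in(0,1]$ with $\mu\sigma_0^2\le\gamma_0$. For $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2,\dots)$ with entries in $[0,\sigma_0]$, consider the orbit starting at $x^0=(1,0,0,\dots)$ and given by

$$x^{k+1}=x^k-\mu\Sigma^2x^k-\alpha_kLx^k,\qquad\alpha_k=h_k\min\left\{\frac{\nu_0\|\Sigma x^k\|^2}{(h_k\|Lx^k\|)^s},\nu_1\right\}.\tag{5.1}$$

Each step applies the average of the contractions $I-2\mu\Sigma^2$ and $I-2\alpha_kL$, so $\|x^k\|$ is nonincreasing. As in Lemma 4.3, each $x^k$ depends continuously on $\Sigma$ in operator norm.

The inequality $\min\{P,Q\}\le P^{1/s}Q^{1-1/s}$, together with $s\le2$ and $\|\Sigma x^k\|\le1$, gives

$$\alpha_k\|Lx^k\|\le C_0\|\Sigma x^k\|,\qquad C_0=\nu_0^{1/s}\nu_1^{1-1/s}.\tag{5.2}$$

**Step 2: setting up the induction.** Let $c_n=1-\varepsilon+11\sum_{m\ge n}\vartheta_m\in(\frac34,1)$. Call a tuple $\sigma_1>\dots>\sigma_{n-1}$ in $(0,\sigma_0]$ *good* if the orbit for $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{n-1},0,0,\dots)$ satisfies $x_n^k>c_n$ for all large $k$. The empty tuple is good, because its orbit is constant.

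We claim that a good tuple remains good when any sufficiently small $\sigma_n=\sigma>0$ is appended. For the extended tuple write

$$y^k=(x_1^k,\dots,x_{n-1}^k),\qquad\xi_k=x_n^k,\qquad\chi_k=x_{n+1}^k.$$

Set $\omega=\omega_n$, $\vartheta=\vartheta_n<\frac1{44}$, and

$$\kappa=\mu\sigma_{n-1}^2\in(0,1),\qquad\eta=\min\Big\{\kappa,\ \frac{\kappa\omega}{32C_0},\ \vartheta\omega\Big\}.$$

Because $L$ is tridiagonal,

$$\|y^{k+1}\|\le(1-\kappa)\|y^k\|+\alpha_k(\|y^k\|+|\xi_k|).\tag{5.3}$$

Since $\alpha_k\le h_k\to0$, we get $y^k\to0$ uniformly in $\sigma$. Fix $K$ such that

$$h_k\le\eta/4,\qquad\|y^k\|\le\eta^2/2\qquad\text{for all }k\ge K\text{ and all }\sigma,$$

and such that $\xi_K>c_n$ when $\sigma=0$. From now on let $\sigma>0$ be so small that

$$\xi_K>c_n,\qquad\sigma\le\eta,\qquad\mu\sigma^2\le\eta/4.$$

**Step 3: rotation.** Put $Z_k=\xi_k+i\chi_k$ and $\varphi_k=\omega\sum_{j=K}^{k-1}\alpha_j$. For $k\ge K$, the recursion (5.1) gives

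$$Z_{k+1}=(1+i\alpha_k\omega)Z_k-\mu\sigma^2\xi_k+\alpha_kE_k,\qquad|E_k|\le\eta^2/2+\vartheta\omega.$$

Using $|1+it-e^{it}|\le t^2/2$, we obtain $|Z_{k+1}-e^{i\alpha_k\omega}Z_k|\le\mu\sigma^2+2\vartheta\omega\alpha_k$. With $N=\lfloor\vartheta/(\mu\sigma^2)\rfloor$, it follows that

$$|Z_k-e^{i\varphi_k}Z_K|\le9\vartheta\qquad\text{if }K\le k\le N\text{ and }\varphi_k\le\pi.\tag{5.4}$$

Let $K'$ be the first $k>K$ with $\xi_k\le\eta$ or $\varphi_k\ge3$. We show that $K'\le N$ for all small $\sigma$. If $K'>N$, then $\|\Sigma x^k\|\ge\sigma\eta$ and $\|Lx^k\|\le1$ for $K\le k\le N$, and so

$$\alpha_k\ge\min\{\nu_0\eta^2\sigma^2h_k^{1-s},\ \nu_1h_k\}.$$

Choose $c>0$ with $\nu_1h_k\ge c/k$ for large $k$, and then $t\in(0,1)$ with $c\omega\log(1/t)>3$. For $tN\le k<N$ we have $k\sigma^2\ge t\vartheta/(2\mu)$. Also $h_k^{1-s}\to\infty$, because $s>1$. For small $\sigma$ we therefore have $\alpha_k\ge c/k$ throughout this range. This gives $\varphi_N\ge3$, a contradiction.

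One step changes $\xi_k$ by at most $\mu\sigma^2+\alpha_k\le\eta/2$, and $\varphi_k$ by less than $0.1$. Thus $\xi_{K'}>\eta/2$ and $\varphi:=\varphi_{K'}\le\pi$. If $\varphi\ge3$, then (5.4) would give

$$\xi_{K'}\le\tfrac34\cos3+\sin3+9\vartheta<0.$$

Hence $\varphi<3$ and $\xi_{K'}\le\eta$. Again by (5.4), $\xi_K\le\xi_{K'}\cos\varphi+\chi_{K'}\sin\varphi+9\vartheta$. So $\chi_{K'}\sin\varphi\ge\xi_K-10\vartheta>0$, and we conclude that

$$\eta/2<\xi_{K'}\le\eta,\qquad\chi_{K'}\ge\xi_K-10\vartheta.\tag{5.5}$$

**Step 4: the weight stops the rotation.** We prove by induction that, for all $k\ge K'$,

$$0<\xi_k\le\eta,\qquad\|y^k\|\le\eta\xi_k,\qquad\chi_k-\xi_k\ge\xi_K-11\vartheta.\tag{5.6}$$

At $k=K'$ this follows from (5.5) and the choice of $K$. Assume that it holds at $k$. Then $\chi_k>c_{n+1}>\frac34$, so

$$(Lx^k)_n\ge\tfrac34\omega-\eta^2\ge\tfrac14\omega,\qquad(Lx^k)_{n+1}\le\vartheta\omega\le\tfrac14\omega.$$

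Hence $\xi_{k+1}\le\xi_k$ and $\chi_{k+1}-\xi_{k+1}\ge\chi_k-\xi_k$.

Next, $\|\Sigma x^k\|\le\|y^k\|+\sigma\xi_k\le2\eta\xi_k$ and $\|Lx^k\|\ge\omega/4$. By (5.2),

$$\alpha_k\le8C_0\eta\xi_k/\omega\le\kappa\xi_k/4.$$

Consequently $\xi_{k+1}\ge(1-\mu\sigma^2)\xi_k-\alpha_k\ge(1-\kappa/2)\xi_k>0$. Finally, (5.3) gives

$$\|y^{k+1}\|\le(1-\kappa)\eta\xi_k+\tfrac12\kappa\xi_k^2\le(1-\kappa/2)\eta\xi_k\le\eta\xi_{k+1}.$$

This proves (5.6). In particular $\chi_k>c_{n+1}$ for all $k\ge K'$, which is the claim of Step 2.

**Step 5: passage to $G$.** The singular values of $G$ are positive and tend to zero. By the claim and by continuity, we can recursively choose singular values $\sigma_1>\sigma_2>\cdots$ and times $K_n\ge n$ with two properties. Each tuple $(\sigma_1,\dots,\sigma_n)$ is good, and its orbit satisfies $x_{m+1}^{K_m}>c_{m+1}$ for all $m\le n$.

Letting $n\to\infty$, the orbit for the full sequence satisfies $\|x^{K_m}\|\ge1-\varepsilon$ for every $m$. By monotonicity, the same bound holds for every $x^k$.

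Choose unit vectors $e_n$ with $G^*Ge_n=\sigma_n^2e_n$, and identify their closed span $E$ with $\ell^2$. Extend $L$ by zero on $E^\perp$ and put $D=I-L$. For $z\in E$ we have $\|Gz\|=\|\Sigma z\|$ and $\|G^*Gz\|\le\sigma_0\|Gz\|$. Hence $\mu_k=\mu$ at every step, and $u_k-u^\dagger$ is exactly the orbit (5.1). ∎

**Corollary 5.2.** *Fix $G$ as above and parameters satisfying (A3), with $h_k=(k+1)^{-\theta}$ and $\theta>0$. DDIR is a convergent regularization for all $u^\dagger$, $u_0$ and all $D$ satisfying (A2) if and only if $s\le1$ or $\theta>1$. The same criterion holds if only linear firmly nonexpansive denoisers are allowed.*

*Proof.* Combine Theorem 4.1(a),(b), Theorem 4.4 and Theorem 5.1. ∎

**Remark 5.3.**

(i) The initial error is a single singular vector, so Landweber iteration alone removes it geometrically. In the range of Theorem 4.2, the same $G$, $D$ and schedule also give convergence once the weight is frozen.

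(ii) In the construction, $\operatorname{Fix}(D)=E^\perp$. Any prescribed solution can be used if the affine denoiser $u\mapsto u-L(u-u^\dagger)$ is allowed.

(iii) The vector $x^k$ is supported on the first $k+1$ coordinates. For each $\delta$, all sufficiently large finite sections of the example therefore return the same inaccurate reconstruction from the data $v^\delta=v$.

### 5.2. Self-adjoint denoisers

The next example shows that the rate in Theorem 4.1(c) is optimal. Its denoiser also has the differentiability, homogeneity and symmetry properties of Remark 2.2.

**Theorem 5.4.** *Suppose that the singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of $G$ satisfy $\inf_n\varsigma_{n+1}/\varsigma_n>0$. Let the constants in (A3) be given, with $1<s\le2$. Let $\bar h_k>0$ be nonincreasing with $\sup_kk\bar h_k=\infty$.*

*Then there are a schedule $h_k\to0$ in $(0,1)$ with $h_k\le\bar h_k$, a self-adjoint linear $D$ with $0\le D\le I$, and $z_0\in U$ with the following property. For every $u^\dagger\in\operatorname{Fix}(D)$, the exact-data iterates started at $u^\dagger+z_0$ satisfy $\inf_k\|u_k-u^\dagger\|>0$.*

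The hypothesis on $G$ covers both polynomial and geometric decay of the singular values.

*Proof.* Fix $\beta\in(1/s,1)$. Replacing $\bar h_k$ by $\min\{\bar h_k,\frac12(k+1)^{-\beta}\}$ preserves the hypotheses.

Let $A=\mu G^*G$. Discard finitely many of its eigenvectors so that $A\le\min\{\gamma_0,\frac14\}I$ on the closed span of the others. All errors will lie in this span, so $\mu_k=\mu$. Distribute the remaining orthonormal eigenvectors cyclically among three families $\mathcal E_1,\mathcal E_2,\mathcal E_3$. There are $\Lambda>1$ and $a_0\in(0,\frac14]$ such that, for each $a\in(0,a_0]$, every family has an eigenvalue in $[a,\Lambda a)$.

**Step 1: the path.** Divide the indices $j\ge1$ into consecutive stages, with $m_n=2^{n+2}$ indices in stage $n\ge1$. Distinct vectors $e_n\in\mathcal E_1$ will be chosen in Step 3.

Put $g_0=e_1$. During stage $n$, let $g_j$ move along the quarter circle from $e_n$ to $e_{n+1}$ in steps of angle $\phi_j=\pi/(2m_n)$. Then

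$$g_{j-1}=\cos\phi_j\,g_j+\sin\phi_j\,f_j,\qquad\prod_j\cos\phi_j\ge1-\frac{\pi^2}{32}>\frac23,$$

where $f_j\perp g_j$ is a unit vector in $\operatorname{span}\{e_n,e_{n+1}\}$.

Let $I_j$ consist of the indices $i\ne j$ in the stage of $j$ or in an adjacent stage. Then $f_i\perp g_j$ for $i\notin I_j$. Choose $\epsilon_j\in(0,1)$ so small that

$$\Delta_j:=\Big(\epsilon_j^2+\sum_{i\in I_j}\epsilon_i^2\Big)^{1/2}\quad\text{satisfies}\quad\sum_j\Delta_j\le\frac1{24}.$$

**Step 2: the schedule.** Define two orders on the indices.

- The order $\prec$ lists the stages as $2,1,4,3,\dots$, with increasing indices inside each stage.
- The order $\prec'$ lists the stages as $1,3,2,5,4,\dots$, with decreasing indices inside each stage.

For $i\in I_j$ the orders disagree, so exactly one of $j\prec i$ and $j\prec'i$ holds.

Recursively along $\prec'$, choose numbers $t_i\ge2^{i+2}\epsilon_i^{-4}$ such that

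$$t_j\le\epsilon_i^4t_i\qquad\text{whenever }j\prec'i.\tag{5.7}$$

Next choose positive integers $\ell_i\ge\epsilon_i^{-4}/a_0$, with partial sums $K_j=\ell_1+\dots+\ell_j$ and $K_0=0$, such that

$$\Lambda\ell_j\le\epsilon_i^4\ell_i\quad\text{whenever }j\prec i,\qquad\qquad t_j/\ell_j\le\nu_1\bar h_{K_j}\quad\text{for all }j.\tag{5.8}$$

To do so, treat the pairs of stages $(2p-1,2p)$ in turn. First choose values on the current pair that satisfy all conditions except the last. Then multiply these values by a common integer $N$. On this pair we now have $\ell_j\ge N$ and $K_j\le CN$, for an integer $C$ independent of $N$. The hypotheses on $\bar h$ give $\sup_NN\bar h_{CN}=\infty$, so a suitable $N$ yields the last condition.

Set $h_k=t_j/(\nu_1\ell_j)$ for $K_{j-1}\le k<K_j$. Then $h_k\le\bar h_k$.

**Step 3: the denoiser.** Choose $p_j\in\mathcal E_2$ with eigenvalue $a_j$ such that

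$$\epsilon_j^{-4}\le\ell_ja_j<\Lambda\epsilon_j^{-4}.$$

By (5.8), $j\prec i$ implies $\ell_ja_i<1$. In particular, the vectors $p_j$ are distinct.

Choose the $e_n$ with eigenvalues so small that $\ell_j\langle Ag_j,g_j\rangle\le\epsilon_j^2$ for all $j$. This imposes finitely many conditions on each $e_n$. Define

$$Lx=\sum_i\frac{\langle x,p_i+\epsilon_if_i\rangle}{\epsilon_i^4t_i}\,(p_i+\epsilon_if_i),\qquad D=I-L.$$

Then $L$ is self-adjoint and $0\le L\le\frac12I$.

**Step 4: one block of iterations.** Suppose for now that $\lambda_k\equiv\nu_1$. The steps $K_{j-1}\le k<K_j$ then apply to the error the operator

$$\Pi_j=(I-M_j/\ell_j)^{\ell_j},\qquad M_j=\ell_jA+t_jL.$$

Since $0\le M_j/\ell_j\le I$, the spectral theorem gives

$$0\le\Pi_j\le I,\qquad(I-\Pi_j)^2\le M_j,\qquad\Pi_jM_j\Pi_j\le I.\tag{5.9}$$

We first show that $\Pi_j$ almost annihilates $f_j$. For every $x$,

$$\langle M_jx,x\rangle\ge\epsilon_j^{-4}\big(\langle x,p_j\rangle^2+\langle x,p_j+\epsilon_jf_j\rangle^2\big)\ge\frac{\langle x,f_j\rangle^2}{2\epsilon_j^2}.$$

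Applying this to $\Pi_jx$ and using (5.9) gives $\|\Pi_jf_j\|\le\sqrt2\,\epsilon_j$.

To see that $\Pi_j$ almost fixes $g_j$, consider

$$\tilde g=g_j-\sum_{i\in I_j,\ j\prec i}\epsilon_i\langle f_i,g_j\rangle p_i,\qquad\|\tilde g-g_j\|\le\Delta_j.$$

The product $\langle\tilde g,p_i+\epsilon_if_i\rangle$ vanishes unless $i\in I_j$ and $j\prec'i$. In that case its modulus is at most $\epsilon_i$. By (5.7) and Step 3,

$$\langle M_j\tilde g,\tilde g\rangle\le\epsilon_j^2+\sum_{i\in I_j,\ j\prec i}\ell_ja_i\,\epsilon_i^2+\sum_{i\in I_j,\ j\prec'i}\frac{t_j}{\epsilon_i^4t_i}\,\epsilon_i^2\le\Delta_j^2.$$

So (5.9) gives $\|\Pi_jg_j-g_j\|\le2\Delta_j$.

Combining the two estimates yields $\|\Pi_jg_{j-1}-\cos\phi_j\,g_j\|\le4\Delta_j$. The $\Pi_j$ are contractions, so these errors add, and

$$\|\Pi_j\cdots\Pi_1e_1\|\ge\tfrac23-\tfrac16=\tfrac12\qquad\text{for all }j.\tag{5.10}$$

**Step 5: keeping the weight at its cap.** For $m\ge0$ choose $\psi_m\in\mathcal E_3$ with eigenvalue in $[a_0\Lambda^{-m-1},a_0\Lambda^{-m})$. Put

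$$\psi=\sum_m\Lambda^{-m(\beta s-1)/2}\psi_m,$$

which converges because $\beta s>1$.

Given $k$, take $m$ with $\Lambda^m\le k+1<\Lambda^{m+1}$. The eigenvalue $a$ of $\psi_m$ satisfies $(1-a)^{2k}\ge e^{-4ka}\ge e^{-\Lambda}$. Keeping only this component gives, for some $c>0$ independent of $k$,

$$\|G(I-A)^k\psi\|^2\ge c(k+1)^{-\beta s}\ge c\,h_k^s.$$

Let $z_0=\psi+\eta e_1$ with $0<\eta\le(\nu_0c/\nu_1)^{1/s}$. The closed span of $\mathcal E_3$ reduces both $A$ and $L$, and $L$ vanishes on it. Whatever the weights are, the component of $z_k$ in this span is $(I-A)^k\psi$, and the orthogonal component has norm at most $\eta$.

Thus $\|r_k\|^2\ge ch_k^s$ and $\|w_k\|\le\eta$, so (1.2) does give $\lambda_k=\nu_1$ for all $k$. By (5.10) and Lemma 3.1, $\|z_k\|\ge\eta/2$ for all $k$. ∎

## 6. Conclusion

With the weight exponent $s=2$, the contractivity assumption of [4] cannot simply be relaxed to nonexpansiveness. For the harmonic schedule, convergence fails for every compact injective operator in infinite dimensions, even with a linear denoiser that fixes the solution. Monotonicity of the error and finite termination both persist, so neither property detects the failure. For that schedule, convergence is recovered by using $s\le1$ or by using a self-adjoint linear denoiser.

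The denoisers in Section 5 are constructed from $G$, and we make no claim about trained denoisers. Two cases also remain open.

- Theorem 5.1 does not cover nonsummable schedules with $\liminf kh_k=0$.
- The schedule in Theorem 5.4 oscillates. By Theorem 4.1(d), this is unavoidable when $s=2$ and $h_k=O(k^{-1/2})$. We do not know whether a self-adjoint denoiser can fail for a monotone schedule that decays more slowly.
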